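# Consistency Without Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Many consistent convex surrogates for discrete prediction are designed by embedding: each possible prediction is assigned a point of $\mathbb R^d$, and the loss is extended convexly from these points. Finocchiaro, Frongillo and Waggoner asked how the smallest dimension of an embedding relates to the smallest dimension of any consistent convex, or polyhedral, surrogate. We show that these dimensions can be almost as far apart as the trivial bounds allow. For every $n\ge 6$, some loss on $n$ labels has a consistent polyhedral surrogate of dimension $12$, while all its embeddings have dimension at least $\lfloor n/2\rfloor$. More generally, a surrogate of dimension $O(1/\epsilon)$ can exist when embeddings need dimension $(1-\epsilon)n$, and dimension $n-1$ always suffices for an embedding. The separation holds on an open set of loss matrices, and it persists if the embedding is free to change the loss values. Our upper bound comes from a general way to simulate two adaptive rounds of linear measurements with one polyhedral loss. Our lower bound applies to every convex surrogate whose Bayes risk is close to that of the target.

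## 1 Introduction

Many learning tasks end in a choice among finitely many predictions, such as a class, a ranking or a set of tags. The corresponding losses are hard to minimize directly, so one minimizes a convex surrogate on $\mathbb R^d$ and maps its output back to a prediction. The surrogate should be consistent, in the sense that minimizing it solves the original task [2, 18]. It should also have small dimension, since $d$ is the number of real-valued functions to be learned [13].

The embedding framework of Finocchiaro, Frongillo and Waggoner [6, 9] gives a general recipe for such surrogates. One assigns a point to each prediction and seeks a polyhedral loss for which that point is optimal exactly when the prediction is. Every loss on $n$ labels can be embedded in dimension $n-1$, and every polyhedral embedding yields a consistent surrogate. The recipe can also be very economical. For instance, classification with a reject option of cost $1/2$ embeds in dimension $\lceil\log_2 n\rceil$ [9, 15].

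It has been unclear, however, how much dimension the recipe can waste. Finocchiaro et al. [7] introduced the *embedding dimension* of a loss and showed that nothing is lost in dimension one. They proposed it as a route to the optimal dimension of polyhedral and general convex surrogates, and left the relationship in higher dimensions open [9, Section 8]. Their lower bounds concern the reject option, which at cost $1/2$ can exhibit at most a logarithmic gap. In this work, we show that the gap can be constant versus linear, the largest order possible.

We first prove a general upper bound. Suppose that two rounds of linear measurements of the label distribution, the second depending on the first, narrow the optimal prediction down to a short list. Then there is a consistent polyhedral surrogate whose dimension is less than the number of measurements plus the length of the list. Next, we consider least squares over a finite class of slightly perturbed lines. For this loss, a constant number of measurements leaves a list of constant length. An embedding, on the other hand, would have to store the entire perturbation of each line in the coordinates of a single point, and a parameter count shows that this takes linearly many coordinates.

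**Further related work.** Ramaswamy and Agarwal [13] introduced the convex calibration dimension and bounded it below using feasible subspaces. Their bound was revisited through property elicitation [1, 8] and recently applied to the F1 and Jaccard losses [20, 21]. Bounds of this kind hold for all consistent convex surrogates, so they cannot distinguish embeddings from other surrogates.

Our upper bound extends the least-squares surrogates for low-rank losses [14], which use one round of measurements. Letting one statistic depend on the value of another is familiar from conditional elicitation (see [10]). Nueve et al. [12] reduce the dimension by restricting the label distribution or by solving several problems. We use a single surrogate that is consistent for all distributions.

Our lower bound also covers surrogates designed to have the same Bayes risk as the target [4, 5, 11]. Its proof starts from subgradient conditions of the type used in [7, 13]. It ends with a dimension count in the style of Valiant's proof that generic matrices are rigid [19]. We also use Shephard's argument that chains of triangles make a polytope indecomposable [17], and two classical observations on planar lattices, due to Voronoi and Selling (see [3]). We prove the versions that we need.

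## 2 Problem Formulation

Let $\mathcal Y$ be a set of $n$ labels and $\Delta$ the set of distributions on $\mathcal Y$. A *target loss* $L$ assigns a vector $L_r\in\mathbb R_+^{\mathcal Y}$ to each element $r$ of a finite set $\mathcal R$ of predictions, or *reports*. Its Bayes risk and its optimal reports at $p\in\Delta$ are

$$H_L(p)=\min_{r}\langle p,L_r\rangle,\qquad \gamma(p)=\operatorname*{argmin}_r\,\langle p,L_r\rangle .$$

The loss is *non-redundant* if every report is uniquely optimal for some $p$.

A *surrogate of dimension $d$* is a map $\psi:\mathbb R^d\to\mathbb R^{\mathcal Y}$ whose coordinates are convex and bounded below. Adding a constant makes it nonnegative. It is *polyhedral* if each coordinate is a maximum of finitely many affine functions. We write $H_\psi(p)=\inf_u\langle p,\psi(u)\rangle$. The surrogate is *calibrated* for $L$ if there is a link $\operatorname{pred}:\mathbb R^d\to\mathcal R$ such that

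$$\inf\{\langle p,\psi(u)\rangle:\operatorname{pred}(u)\notin\gamma(p)\}>H_\psi(p)\qquad\text{for all }p\in\Delta .$$

For finite label sets, calibration is equivalent to consistency [13, 18]. Our surrogates satisfy a stronger condition, a *linear regret bound*: for some $C<\infty$ and all $p$ and $u$,

$$\langle p,L_{\operatorname{pred}(u)}\rangle-H_L(p)\le C\,\big(\langle p,\psi(u)\rangle-H_\psi(p)\big).\tag{1}$$

Following [7, 9], a surrogate $\psi$ *embeds* a non-redundant loss $L$ if there are points $(u_r)_{r\in\mathcal R}$ such that

- (i) $\psi(u_r)=L_r$ for all $r$, and
- (ii) for all $p$ and $r$, the point $u_r$ minimizes $\langle p,\psi(\cdot)\rangle$ if and only if $r\in\gamma(p)$.

If only (ii) is required, we say that $\psi$ *weakly embeds* $L$.

Let $\operatorname{cc}(L)$, $\operatorname{poly}(L)$ and $\operatorname{emb}(L)$ be the smallest dimensions of a calibrated surrogate, a calibrated polyhedral surrogate and a polyhedral embedding, respectively. It is known [7, 9] that

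$$\operatorname{cc}(L)\le\operatorname{poly}(L)\le\operatorname{emb}(L)\le n-1 .$$

The convex elicitation complexity of $L$ [8] is also at most $\operatorname{poly}(L)$. The question is whether a small value of these other quantities forces $\operatorname{emb}(L)$ to be small. Our main result shows that it does not (proven in Appendix A).

**Theorem 1.** *Let $k\ge1$ and $m\ge3$ be integers. There is a nonempty open set of non-redundant loss matrices, with $n=(k+1)m$ labels and $(k^2m^3+1)^2$ reports, such that every $L$ in this set has the following properties.*

*(a) $L$ has a polyhedral surrogate of dimension $3k+9$ with a linear regret bound.*

*(b) Every surrogate that weakly embeds $L$, polyhedral or not, has dimension at least $km$.*

**Corollary 2.** *For every $n\ge6$, some loss on $n$ labels has $\operatorname{poly}(L)\le12$ and $\operatorname{emb}(L)\ge\lfloor n/2\rfloor$. For every $\epsilon\in(0,1)$ and all sufficiently large $n$, some loss on $n$ labels has $\operatorname{poly}(L)\le3\lceil1/\epsilon\rceil+9$ and $\operatorname{emb}(L)\ge(1-\epsilon)n$.*

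In particular, no bound of the form $\operatorname{emb}(L)\le g(\operatorname{poly}(L))+cn$ with $c<1$ can hold, whatever the function $g$.

## 3 Low-Dimensional Surrogates for Losses with No Low-Dimensional Embedding

We first give the general upper bound. We then define the losses of Theorem 1, apply the upper bound to them, and bound the dimension of their embeddings from below.

**Two-round sketches.** Let $a_y\in\mathbb R^{d_1}$ be vectors and $b_y:\mathbb R^{d_1}\to\mathbb R^{d_2}$ be twice continuously differentiable maps, one for each label $y$. They define the *two-round sketch*

$$S(p)=\big(v(p),s(p)\big),\qquad v(p)=\sum_yp_ya_y,\qquad s(p)=\sum_yp_y\,b_y(v(p)).$$

The sketch has *list size $K$* for $L$ if, for every value $x$, the set $\bigcup_{p:\,S(p)=x}\gamma(p)$ has at most $K$ elements. Such a sketch need not determine an optimal report. Nevertheless, it yields a calibrated surrogate (proven in Appendix B).

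**Theorem 3.** *If a two-round sketch with values in $\mathbb R^{d_1+d_2}$ has list size $K\ge2$ for $L$, then $L$ has a polyhedral surrogate of dimension $d_1+d_2+K-1$ with a linear regret bound.*

**Least squares over perturbed lines.** Fix $k\ge1$ and $m\ge3$, and let $T=k^2m^3+1$. Let $e_1$ be the first basis vector of $\mathbb R^k$. Fix affinely independent points $o_0,\dots,o_k\in\mathbb R^k$ whose convex hull contains the segment $\{\nu e_1:0\le\nu\le mT\}$ in its interior.

A label is a pair $(i,j)$, which specifies an *input* $i\in\{0,\dots,m-1\}$ and an *outcome* $o_j$. The reports form the grid $\mathcal R=\{0,\dots,T-1\}^2$. The *level* of report $r$ at input $i$ is

$$\lambda_i(r)=r_1+i\,r_2 .$$

Given $\delta\in(0,1)$ and an array $f$ of vectors $f_{i,r}\in[-1,1]^k$, report $r$ stands for the predictor $i\mapsto\lambda_i(r)e_1+\delta f_{i,r}$. We let $\mathcal L(f,\delta)$ be the open set of matrices $L$ such that

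$$\Big|L_{r,(i,j)}-\big\|\lambda_i(r)e_1+\delta f_{i,r}-o_j\big\|^2\Big|<\delta^3\qquad\text{for all }r,i,j.\tag{2}$$

Unmarked norms are Euclidean. For $k=1$, the center of this set is a rescaled Brier score over a finite class of nearly linear probability forecasters.

Let $\mathcal V$ be the set of all arrays of the form $\big(A_{i,\lambda_i(r)}(u_r)\big)_{i,r}$, where $u_r\in\mathbb R^{km-1}$ and each $A_{i,\nu}:\mathbb R^{km-1}\to\mathbb R^k$ is affine. We call $f$ *generic* if

- (G1) $f$ is not in the closure of $\mathcal V$, and
- (G2) for every input $i$ and every $k+4$ distinct reports with the same level at $i$, the square matrix with rows $\big(1,\ r_2,\ r_2^2,\ f_{i,r}^\top,\ \|f_{i,r}\|^2\big)$ is invertible.

Almost every $f$ is generic (Lemma 7 in Appendix F). In the next three statements, $f$ is generic, $\delta$ is sufficiently small in terms of $k$, $m$, the outcomes and $f$, and $L$ is any element of $\mathcal L(f,\delta)$.

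**A sketch with short lists.** Let $I$ and $O$ be the input and the outcome of a label drawn from $p$, and let $O_1=\langle O,e_1\rangle$. Fix a smooth function $\beta$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. We use the sketch

$$v(p)=\big(\mathbb E I,\ \mathbb E I^2,\ \mathbb E O_1,\ \mathbb E[IO_1]\big),\qquad s(p)=\mathbb E\big[\beta(I-v_1(p))\,O\big].\tag{3}$$

The first round collects the usual statistics for fitting a line. If one input carries almost all the mass, the second round measures the outcome at that input alone. This suffices to leave few candidates (proven in Appendix C).

**Proposition 4.** *The sketch in Eq. 3 has list size $2k+6$ for $L$.*

**The cost of matching the Bayes risk.** An embedding has the same Bayes risk as its target. The next theorem shows that even an approximate match needs many dimensions (proven in Appendix D).

**Theorem 5.** *If a surrogate $\psi$ of dimension $D$ satisfies $|H_\psi(p)-H_L(p)|\le\delta^2$ for all $p\in\Delta$, then $D\ge km$.*

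A weak embedding could try to avoid this bound by using different loss values with the same optimal reports. For our losses, only trivial changes are possible (proven in Appendix E).

**Proposition 6.** *The loss $L$ is non-redundant. If $\psi$ weakly embeds $L$ with points $(u_r)$, then there are $c>0$ and $\xi\in\mathbb R^{\mathcal Y}$ such that $\psi(u_r)=cL_r+\xi$ for all $r$.*

**Overview of the proofs.** The surrogate of Theorem 3 has two blocks of coordinates, $x$ and $t$. The first block approximates the sketch through a loss that is strongly convex for every label. We replace this loss by a maximum of tangent planes. To each plane we attach a small convex function of $t$ that compares the reports on the local list. By strong convexity, only planes tangent near $x$ can be active, so distant lists do not interfere. The approximation affects only which list is used, and the comparison within the list is exact.

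For Theorem 5, consider the distribution concentrated on input $i$ with mean outcome $\nu e_1$. All reports of level $\nu$ are optimal for it up to $O(\delta^2)$, while their losses on single labels differ at order $\delta$. If a positive combination of convex functions is nearly minimal at several points, then each function is nearly affine on those points. Hence $f_{i,r}$ is nearly an affine function of the point that represents $r$. There are $T^2$ reports but at most $m^2T$ pairs $(i,\nu)$, so the affine functions have too few parameters to encode $f$. The points must encode it, which takes $km$ coordinates each.

The surrogate of Theorem 3 escapes this argument because it represents each report by many points, which vary with the value of the sketch.

## 4 Conclusions

We have shown that a loss with a consistent polyhedral surrogate of constant dimension can have embedding dimension linear in the number of labels. The ratio of the embedding dimension to $n$ can be made arbitrarily close to one. Lower bounds on the embedding dimension therefore do not transfer to general convex surrogates, or even to polyhedral ones. Since every polyhedral surrogate embeds some discrete loss [9], it can be much cheaper to embed a refinement of the prediction problem than the problem itself.

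Several questions remain. We have not optimized the constant $12$, and it would be interesting to know whether a linear gap already occurs in dimension two. Our losses are small generic perturbations of a low-rank loss, and an explicit example would be valuable. Finally, our results concern dimension only. The constant in Eq. 1 and the number of affine pieces depend on the loss, and we leave open how they trade off against dimension.

## A Proof of Theorem 1 and Corollary 2

Choose a generic $f$ by Lemma 7. Choose $\delta$ small enough for Propositions 4 and 6 and Theorem 5 to hold, and for all matrices in $\mathcal L(f,\delta)$ to be positive. The latter is possible because no point $\lambda_i(r)e_1$ is an outcome. Let $L\in\mathcal L(f,\delta)$. It is non-redundant by Proposition 6.

By Proposition 4, Theorem 3 applies with $d_1=4$, $d_2=k$ and $K=2k+6$. The resulting dimension is $3k+9$, which proves (a).

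If $\psi$ weakly embeds $L$, then by Proposition 6 the surrogate $(\psi-\xi)/c$ satisfies (i) and (ii). Its Bayes risk is therefore $H_L$, and Theorem 5 proves (b).

For the corollary, take $m=\lfloor n/(k+1)\rfloor$ and add copies of one label until there are $n$ labels. Copying the corresponding coordinate of the surrogate preserves (a). An embedding of the enlarged loss restricts to an embedding of the original loss, so its dimension is at least $km$. The first claim is the case $k=1$. For the second, take $k=\lceil1/\epsilon\rceil$ and note that $km/n\to k/(k+1)>1-\epsilon$ as $n\to\infty$. ∎

## B Proof of Theorem 3

For $x\in\mathbb R^{d_1+d_2}$ and $\alpha>0$, let

$$\mathcal C(x,\alpha)=\bigcup\{\gamma(p):\|S(p)-x\|\le\alpha\}.$$

**Step 1: lists remain short under small errors.** We claim that there is $\rho>0$ with $|\mathcal C(x,3\rho)|\le K$ for all $x$.

Suppose not. Since $\mathcal R$ is finite, there are then distinct reports $r^0,\dots,r^K$ and a sequence of tuples $(p^0,\dots,p^K)$, with $r^l\in\gamma(p^l)$, along which $\max_{l,l'}\|S(p^l)-S(p^{l'})\|\to0$. The sets $\{p:r\in\gamma(p)\}$ are compact and $S$ is continuous. A limit point of the sequence therefore gives $K+1$ reports that are optimal at a single value of the sketch, a contradiction.

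**Step 2: a convex approximation of the sketch.** Choose a compact box $X=X_1\times X_2$ with $a_y\in X_1$ and $b_y(X_1)\subseteq X_2$ for all $y$. For $x=(v,s)$, define

$$\phi_y(x)=M\|v-a_y\|^2+\|s-b_y(v)\|^2 .$$

The Hessian of the second term has $(s,s)$-block equal to twice the identity. On $X$, its other blocks have operator norm at most some $B$ that does not depend on $M$. The Hessian of $\phi_y$ in a direction $(\dot v,\dot s)$ is thus at least

$$(2M-B)\|\dot v\|^2-2B\|\dot v\|\|\dot s\|+2\|\dot s\|^2\ \ge\ (2M-B-B^2)\|\dot v\|^2+\|\dot s\|^2 .$$

For large $M$, every $\phi_y$ is therefore $1$-strongly convex on $X$.

Write $b_p=\sum_yp_yb_y$. Up to a term that does not depend on $x$,

$$\langle p,\phi(x)\rangle=M\|v-v(p)\|^2+\|s-b_p(v)\|^2+\sum_yp_y\|b_y(v)-b_p(v)\|^2 .$$

The last sum lies in $[0,W]$, where $W=\operatorname{diam}(X_2)^2$. Let $x(p)=(v,s)$ be the minimizer over $X$. Then $s=b_p(v)$, and comparing with the point $S(p)\in X$ gives $M\|v-v(p)\|^2\le W$. The maps $b_p$ are uniformly Lipschitz on $X_1$, so we can fix $M$ so large that $\|x(p)-S(p)\|\le\rho/2$ for all $p$.

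Set $\eta=\rho^2/32$. Strong convexity gives, for $x\in X$,

$$\|x-S(p)\|>\rho\quad\Longrightarrow\quad\langle p,\phi(x)\rangle\ge\langle p,\phi(x(p))\rangle+4\eta .\tag{4}$$

For $z\in X$, let $\tau_{z,y}$ be the affine function tangent to $\phi_y$ at $z$. For $x\in X$,

$$\tau_{z,y}(x)\le\phi_y(x)-\tfrac12\|x-z\|^2 .\tag{5}$$

Choose a finite set $Z\subset X$ so dense that $\phi^0_y:=\max_{z\in Z}\tau_{z,y}\ge\phi_y-\eta$ on $X$ for all $y$.

**Step 3: comparing the reports on a list.** Assign to the reports distinct points $t_r$ on the moment curve in $\mathbb R^{K-1}$, so that any $K$ or fewer of them are affinely independent. For $A\subseteq\mathcal R$, let $P_A=\operatorname{conv}\{t_r:r\in A\}$.

For $1\le|A|\le K$, let $w^A(t)$ be the barycentric coordinates of the Euclidean projection of $t$ onto the simplex $P_A$, and let

$$\bar L^A_y(t)=\sum_{r\in A}w_r^A(t)L_{r,y}.$$

These finitely many functions have a common Lipschitz constant $\Lambda$ with respect to $\|\cdot\|_1$. Define

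$$c^A_y(t)=\min_{t'\in P_A}\big[\bar L^A_y(t')+\Lambda\|t-t'\|_1\big],\qquad c^\emptyset_y=0.$$

Since $\bar L_y^A$ is affine on $P_A$, the function $c^A_y$ is a partial minimum of a polyhedral convex function, and so it is polyhedral and convex.

If $\emptyset\ne A\subseteq A'$ and $|A'|\le K$, then $\bar L^{A'}_y=\bar L^A_y$ on $P_A$. The Lipschitz bound then gives

$$c^A_y(t)\ge\bar L^{A'}_y(t)\qquad\text{for all }t.\tag{6}$$

Taking $A'=A$ in Eq. 6, and $t'=t_r$ in the definition of $c_y^A$, we get

$$c^A_y(t_r)=L_{r,y}\qquad\text{for }r\in A.\tag{7}$$

**Step 4: the surrogate and its link.** Let $A_z=\mathcal C(z,2\rho)$. Choose $\varepsilon>0$ such that $\varepsilon|c^A_y|\le\eta$ on $P_{\mathcal R}$ for all $y$ and all $A$ with $|A|\le K$. Define the polyhedral functions

$$\psi_y(x,t)=\max_{z\in Z}\big[\tau_{z,y}(x)+\varepsilon\,c^{A_z}_y(t)\big].$$

On the polytope $U=X\times P_{\mathcal R}$,

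$$\phi_y(x)-2\eta\le\psi_y(x,t)\le\phi_y(x)+\eta .\tag{8}$$

For $(x,t)\in U$, any $z$ attaining the maximum in $\psi_y(x,t)$ or in $\phi^0_y(x)$ has $\tau_{z,y}(x)\ge\phi_y(x)-3\eta$. By Eq. 5, such a $z$ satisfies $\|x-z\|\le\rho$.

Let $A'_x=\mathcal C(x,3\rho)$. The link returns a report of largest weight in $w^{A'_x}(t)$, with ties broken in a fixed order. If $A'_x$ is empty, it returns a fixed report.

Fix $p\in\Delta$ and $(x,t)\in U$. We distinguish two cases.

— *Case (a): $\|x-S(p)\|>\rho$.* Eqs. 4 and 8 give

$$\langle p,\psi(x,t)\rangle\ge\langle p,\psi(x(p),t)\rangle+\eta,$$

while the target regret is at most $\max_{r,y}L_{r,y}$.

— *Case (b): $\|x-S(p)\|\le\rho$.* Every $z$ within distance $\rho$ of $x$ satisfies $\gamma(p)\subseteq A_z\subseteq A'_x$. Let $r^*\in\gamma(p)$. Applying Eq. 7 at a maximizer $z$ for $\psi_y(x,t_{r^*})$ gives

$$\psi_y(x,t_{r^*})\le\phi^0_y(x)+\varepsilon L_{r^*,y}.$$

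Applying Eq. 6 at a maximizer $z$ for $\phi^0_y(x)$ gives

$$\psi_y(x,t)\ge\phi^0_y(x)+\varepsilon\bar L^{A'_x}_y(t).$$

We subtract these inequalities and average over $y\sim p$:

$$\langle p,\psi(x,t)-\psi(x,t_{r^*})\rangle\ \ge\ \varepsilon\sum_{r\in A'_x}w_r^{A'_x}(t)\big(\langle p,L_r\rangle-H_L(p)\big)\ \ge\ \frac\varepsilon K\big(\langle p,L_{\operatorname{pred}(x,t)}\rangle-H_L(p)\big).$$

The last step uses that every summand is nonnegative and that the largest weight is at least $1/K$.

The two cases prove Eq. 1 for the restriction of $\psi$ to $U$, with $C=\max\{K/\varepsilon,\ \max_{r,y}L_{r,y}/\eta\}$.

**Step 5: extension to the whole space.** Let $\Lambda'$ be a global Euclidean Lipschitz constant of all the $\psi_y$, and let $\pi$ be the Euclidean projection onto $U$. The functions

$$\tilde\psi_y(u)=\psi_y(u)+\Lambda'\min_{u'\in U}\|u-u'\|_1$$

are polyhedral, agree with $\psi_y$ on $U$, and satisfy $\tilde\psi_y(u)\ge\psi_y(\pi(u))$. Hence they are bounded below, and $H_{\tilde\psi}(p)=\min_{u\in U}\langle p,\psi(u)\rangle$. Eq. 1 follows for $\tilde\psi$ with the link $\operatorname{pred}\circ\,\pi$. ∎

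## C Proof of Proposition 4

In Appendices C–E, the constants in $O(\cdot)$ depend only on $k$, $m$, the outcomes and $f$.

Let $R_p(r)=\langle p,L_r\rangle-\mathbb E\|O\|^2$, whose set of minimizers is $\gamma(p)$. Expanding Eq. 2 gives

$$R_p(r)=Q(r)+\mathbb E\big[2\delta\langle\lambda_I(r)e_1-O,\ f_{I,r}\rangle+\delta^2\|f_{I,r}\|^2\big]+O(\delta^3),\tag{9}$$

where, with $v=v(p)$,

$$Q(r)=\mathbb E\big[\lambda_I(r)^2-2O_1\lambda_I(r)\big]=r_1^2+2v_1r_1r_2+v_2r_2^2-2v_3r_1-2v_4r_2 .$$

Fix a value $(v,s)$ of the sketch. Call $r$ a *candidate* if it is optimal for some $p$ with $S(p)=(v,s)$. The function $Q$ and the variance $\sigma^2=v_2-v_1^2$ of $I$ are the same for all such $p$.

Let $\kappa\in(0,1/16]$ be a small constant, independent of $\delta$, to be fixed in Case (b).

— *Case (a): $\sigma^2\ge\kappa$.* By Eq. 9, every candidate satisfies $Q(r)\le\min_{\mathcal R}Q+O(\delta)$. Suppose that two distinct candidates $r,r'$ are congruent modulo $2$ in both coordinates. Then their midpoint is a report, and $g=(r-r')/2$ is a nonzero integer vector. Hence

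$$O(\delta)\ \ge\ Q(r)+Q(r')-2Q\Big(\frac{r+r'}2\Big)=2\,\mathbb E(g_1+Ig_2)^2\ \ge\ 2\min\{1,\sigma^2\}\ \ge\ 2\kappa .$$

This is false for small $\delta$, so there are at most four candidates.

— *Case (b): $\sigma^2<\kappa$.* Let $i$ be an integer nearest to $v_1$. Since $|I-v_1|\ge|i-v_1|$ always, we have $|i-v_1|\le\sigma<1/4$. Consequently,

$$s=\mathbb E\big[O\,\mathbf 1\{I=i\}\big].$$

The number $V=\mathbb E(I-i)^2=\sigma^2+(v_1-i)^2$ is determined by $v$, and $\mathbb P(I\ne i)\le V\le2\kappa$. Define

$$G(r)=Q(r)+2\delta\langle\lambda_i(r)e_1-s,\ f_{i,r}\rangle+\delta^2\|f_{i,r}\|^2 .$$

This function is determined by $(v,s)$. By Eq. 9, $R_p(r)=G(r)+O(\delta V+\delta^3)$ for every $p$ with this sketch. Every candidate therefore satisfies

$$0\le G(r)-\min_{\mathcal R}G\le O(\delta V+\delta^3).\tag{10}$$

First, we show that the candidates occupy at most two levels at input $i$. Since $\mathbb P(I\neq i)\le2\kappa$,

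$$G(r)=(\lambda_i(r)-v_3)^2-v_3^2+O(\kappa+\delta).$$

Because $T\ge m$, the levels at input $i$ are all the integers in $[0,(i+1)(T-1)]$. Let $\mu$ be the minimum of $(\nu-v_3)^2$ over these levels. Fix $\kappa$ so small that, for all small $\delta$, Eq. 10 forces the level $\nu$ of every candidate to satisfy $(\nu-v_3)^2<\mu+1$. If two such levels satisfied $\nu'\ge\nu+2$, then

$$(\nu+1-v_3)^2\le\max\{(\nu-v_3)^2,(\nu'-v_3)^2\}-1<\mu,$$

which is impossible because $\nu+1$ is a level.

Second, we show that each level $\nu$ contains at most $k+3$ candidates. On this level, $\lambda_I(r)=\nu+(I-i)r_2$. Thus there are numbers $c_0,c_1$, independent of $r$, such that

$$G(r)-\min_{\mathcal R}G=c_0+c_1r_2+Vr_2^2+2\delta\langle\nu e_1-s,f_{i,r}\rangle+\delta^2\|f_{i,r}\|^2 .$$

Suppose that the level contains $k+4$ candidates. The vector of their values is a matrix from (G2) applied to a coefficient vector that has $V$ and $\delta^2$ among its entries. There are finitely many such matrices, all invertible and independent of $\delta$. Eq. 10 then gives

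$$V+\delta^2\le O(\delta V+\delta^3)=O(\delta)\,(V+\delta^2),$$

which is false for small $\delta$.

Hence there are at most $2(k+3)$ candidates in Case (b), and at most $4\le2k+6$ in Case (a). ∎

## D Proof of Theorem 5

Suppose that $D<km$. By adding coordinates that $\psi$ ignores, we may assume $D=km-1$. By Fact 8, for each report $r$ there is a point $u_r$ with $\psi_y(u_r)\le L_{r,y}+2\delta^2$ for all $y$.

Fix an input $i$ and a level $\nu$ at $i$. Let $w_0,\dots,w_k$ be the barycentric coordinates of $\nu e_1$ with respect to the outcomes. By the choice of the outcomes, they are bounded below by a positive constant. Let $p$ put mass $w_j$ on the label $(i,j)$. For every report $r$,

$$\langle p,L_r\rangle=\big\|(\lambda_i(r)-\nu)e_1+\delta f_{i,r}\big\|^2+\sum_jw_j\|o_j-\nu e_1\|^2+O(\delta^3).$$

It follows that

$$\langle p,L_r\rangle-H_L(p)=O(\delta^2)\qquad\text{whenever }\lambda_i(r)=\nu .$$

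By Fact 9, there are affine functions $\alpha_j\le\psi_{(i,j)}$ with $\sum_jw_j\alpha_j\equiv H_\psi(p)$. Let $\lambda_i(r)=\nu$. The numbers

$$L_{r,(i,j)}+2\delta^2-\alpha_j(u_r),\qquad j=0,\dots,k,$$

are nonnegative. Their average with weights $w_j$ equals $\langle p,L_r\rangle+2\delta^2-H_\psi(p)$, which is $O(\delta^2)$. Each of them is therefore $O(\delta^2)$. Together with Eq. 2, this gives

$$\alpha_j(u_r)=\|\nu e_1-o_j\|^2+2\delta\langle\nu e_1-o_j,\ f_{i,r}\rangle+O(\delta^2).$$

Subtract the equation for $j=0$ and divide by $2\delta$. For $j=1,\dots,k$, we obtain

$$\langle o_0-o_j,\ f_{i,r}\rangle=\frac{\alpha_j(u_r)-\alpha_0(u_r)-\|\nu e_1-o_j\|^2+\|\nu e_1-o_0\|^2}{2\delta}+O(\delta).$$

The vectors $o_0-o_j$ form a basis of $\mathbb R^k$. Hence there is an affine map $A_{i,\nu}:\mathbb R^D\to\mathbb R^k$ such that

$$f_{i,r}=A_{i,\nu}(u_r)+O(\delta)\qquad\text{for all }r\text{ with }\lambda_i(r)=\nu .$$

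The points $u_r$ and the maps $A_{i,\nu}$ may depend on $\psi$, $L$ and $\delta$, but the constant in the error term does not. Since the points $u_r$ are the same for all pairs $(i,\nu)$, the array $f$ lies within distance $O(\delta)$ of $\mathcal V$. By (G1), this distance is a positive number independent of $\delta$, which gives a contradiction for small $\delta$. ∎

## E Proof of Proposition 6

Choose a distribution $q$ on the inputs with full support and $\mathbb E_qI<1$. Since $m\ge3$, we also have $0<\mathbb E_qI<\mathbb E_qI^2$. Extend $\lambda_i$ linearly to $\mathbb R^2$, and define the inner product

$$\langle\theta,\theta'\rangle_q=\mathbb E_q[\lambda_I(\theta)\lambda_I(\theta')].$$

The three inequalities on $q$ say that the triangle with vertices $(0,0),(1,0),(0,1)$ is acute for this inner product. Its circumcenter $\theta^*$ therefore lies in its interior. For $r\in\mathbb R^2$,

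$$\|r-\theta^*\|_q^2-\|\theta^*\|_q^2=(1-\mathbb E_qI)\,r_1(r_1-1)+(\mathbb E_qI^2-\mathbb E_qI)\,r_2(r_2-1)+(\mathbb E_qI)(r_1+r_2)(r_1+r_2-1),$$

because both sides have the same quadratic part and vanish at the three vertices. The right-hand side is positive at every other point of $\mathbb Z^2$. So the three vertices are exactly the lattice points nearest to $\theta^*$.

The same holds for the images of this triangle under the maps $r\mapsto z\pm r$ with $z\in\mathbb Z^2$. Those images that lie in the square $[0,T-1]^2$ triangulate it, with vertex set $\mathcal R$. Any two of them are joined by a chain of triangles in which consecutive ones share an edge.

For $\theta$ in the square, let $p_\theta$ be the distribution with $I\sim q$ and $\mathbb E[O\mid I=i]=\lambda_i(\theta)e_1$. It has full support and depends affinely on $\theta$. By Eq. 9, the affine function $g_r(\theta)=R_{p_\theta}(r)$ satisfies

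$$g_r(\theta)=\|r\|_q^2-2\langle r,\theta\rangle_q+O(\delta)$$

on the square. The error term is affine, so its gradient is also $O(\delta)$.

Fix a triangle $\{r,r',r''\}$ of the triangulation. Without the error terms, the map $\theta\mapsto(g_{r'}-g_r,\ g_{r''}-g_r)$ is an invertible affine map that vanishes at the circumcenter. For small $\delta$, it remains invertible and vanishes at a point within $O(\delta)$ of the circumcenter. Near that point, all other reports are strictly worse than these three. We conclude that

- the vectors $L_{r'}-L_r$ and $L_{r''}-L_r$ are linearly independent, and
- every nonempty subset of $\{r,r',r''\}$ equals $\gamma(p)$ for some $p$ with full support.

In particular, $L$ is non-redundant.

Now let $\psi$ weakly embed $L$, and write $L'_r=\psi(u_r)$. Take $p$ with full support and $\gamma(p)=\{r,r'\}$. Both reports remain optimal for every nearby distribution $p'$ orthogonal to $L_r-L_{r'}$. By (ii), each such $p'$ is orthogonal to $L'_r-L'_{r'}$. These distributions span the hyperplane $(L_r-L_{r'})^\perp$, so

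$$L'_r-L'_{r'}=c_{rr'}(L_r-L_{r'})$$

for some scalar $c_{rr'}$. Evaluating at a distribution for which $r$ is uniquely optimal shows that $c_{rr'}>0$.

Summing these identities around the triangle gives

$$c_{rr'}(L_r-L_{r'})+c_{r'r''}(L_{r'}-L_{r''})+c_{r''r}(L_{r''}-L_r)=0 .$$

By linear independence, the three coefficients are equal. Following chains of triangles, all edges of the triangulation have the same coefficient $c>0$. Hence $L'_r-cL_r$ does not depend on $r$. ∎

## F Lemmas and Facts

**Lemma 7.** *Lebesgue-almost every $f\in[-1,1]^{kmT^2}$ is generic.*

*Proof.* We show that each condition fails only inside the zero set of a nonzero polynomial. Such a set is closed and has measure zero.

For (G1), the points $u_r$ have $(km-1)T^2$ coordinates in total. There are at most $m^2T$ pairs $(i,\nu)$, and each map $A_{i,\nu}$ has $k\cdot km$ coefficients. So $\mathcal V$ is the image of a polynomial map in at most

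$$(km-1)T^2+k^2m^3T<kmT^2$$

variables, where we used $T>k^2m^3$. The $kmT^2$ coordinates of this map outnumber its variables, so they are algebraically dependent. Some nonzero polynomial therefore vanishes on $\mathcal V$, and hence on its closure.

For (G2), each of the finitely many determinants is a polynomial in $f$, and it suffices to find one point where it is nonzero. Distinct reports of the same level have distinct values of $r_2$. Set $f_{i,r}=0$ in the first three rows, and use the vectors $e_1,\dots,e_k,-e_1$ in the remaining rows, where $e_1,\dots,e_k$ is the standard basis. The matrix is then block triangular. One diagonal block is an invertible Vandermonde matrix. The other has the linearly independent rows $(e_1^\top,1),\dots,(e_k^\top,1),(-e_1^\top,1)$. ∎

**Fact 8.** *Let $\eta>0$, and let $\psi$ be a surrogate with $H_\psi\le H_L+\eta$ on $\Delta$. For each report $r$, there is a point $u$ with $\psi_y(u)\le L_{r,y}+2\eta$ for all $y$.*

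*Proof.* The set of vectors that dominate some $\psi(u)$ coordinatewise is convex and upward closed. Suppose that it does not contain $L_r+2\eta\mathbf 1$. Then some hyperplane weakly separates this point from the set. Its normal is nonnegative because the set is upward closed, so we can scale it to some $p\in\Delta$. This gives

$$\langle p,L_r\rangle+2\eta\le H_\psi(p)\le\langle p,L_r\rangle+\eta,$$

a contradiction. ∎

**Fact 9.** *Let $\psi_0,\dots,\psi_k:\mathbb R^D\to\mathbb R$ be convex, let $w_0,\dots,w_k>0$, and suppose that $h=\inf_u\sum_jw_j\psi_j(u)$ is finite. Then there are affine functions $\alpha_j\le\psi_j$ with $\sum_jw_j\alpha_j\equiv h$.*

*Proof.* Let $F_j=w_j\psi_j$. For finite convex functions, the conjugate of a sum is the infimal convolution of the conjugates, and the infimum is attained [16, Theorem 16.4]. Evaluating at $0$ gives vectors $g_j$ with $\sum_jg_j=0$ and $\sum_jF_j^*(g_j)=-h$. The functions

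$$\alpha_j(u)=\frac{\langle g_j,u\rangle-F_j^*(g_j)}{w_j}$$

satisfy $\alpha_j\le\psi_j$ by the definition of the conjugate, and their weighted sum is $h$. ∎
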